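\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sect}[1]{Sect.~\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\en}[1]{\|#1\|_{a}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\Eav}{E^{\mathrm{av}}}
\newcommand{\Eid}{E^{\mathrm{id}}}
\newcommand{\Eit}{E^{\mathrm{it}}}
\newcommand{\Esw}{E^{\mathrm{sw}}}

\title[Nested face spaces and level-independent BDDC]{Nested face spaces and level-independent BDDC solvers for hybrid high-order methods on polytopal meshes}
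\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The enriched face spaces with which Badia and Manyer rediscretise hybrid high-order methods on agglomerated meshes are nested. We ask what happens if the fine Poisson system is instead condensed onto them, level after level. We consider quasi-uniform hierarchies of star-shaped cells in dimension $d\in\{2,3\}$, with non-degenerate but possibly non-planar faces and with coarsening ratios above a fixed threshold. We prove that every condensed system is again consistent and uniformly stable. The associated multilevel BDDC preconditioner needs at most $d+1$ constraints per face. Its condition number is bounded independently of the mesh size, the number of levels and the coarsening ratios, provided the interface average is followed by enough local iterations or, on suitably coloured meshes, replaced by a single sweep. The enrichment cannot be dropped: on an explicit two-dimensional hierarchy, face averages and polynomial moments give condition numbers that grow exponentially with the number of levels.
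\end{abstract}

\maketitle

\section{Introduction}

Hybrid high-order (HHO) methods \cite{DPD} attach polynomial unknowns to the cells and faces of a polytopal mesh, and static condensation leaves a system for the face unknowns alone. Badia and Manyer \cite{BM} solve this system by geometric multigrid on agglomerated meshes. An agglomerated face is not planar, and following Yemm \cite{Yemm} they equip it with the constants and the normal derivatives of polynomials. The problem is discretised afresh on every level. Their V-cycle converges uniformly under full elliptic regularity, for bounded coarsening ratios and sufficiently many steps of a patch smoother.

These face spaces have a property that is not used in \cite{BM}: a coarse face function, restricted to a fine face, is a fine face function. The fine unknowns therefore determine the coarse ones, and static condensation can be continued. One assigns to an agglomerate the least fine energy compatible with its face moments. \emph{Does this return a scheme of HHO type, with constants that survive any number of repetitions? And does one obtain a uniform solver by undoing the condensations one at a time?}

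The solver in question is a multilevel method of balancing domain decomposition by constraints (BDDC) \cite{Dohrmann}, with the face moments as primal constraints. With two levels, BDDC has condition number $O((1+\log(H/h))^2)$; see \cite{MD}, and \cite{BDMT} for hybrid methods on polytopal meshes. With mesh sizes $h_0>\dots>h_L$, the estimates of Tu \cite{Tu} and of Mandel, Soused\'ik and Dohrmann \cite{MSD} for conforming elements are products,
\begin{equation}\label{eq:product}
  \prod_{\ell=1}^{L} C\big(1+\log(h_{\ell-1}/h_\ell)\big)^2 ,
\end{equation}
and so are exponential in $L$. Adaptive constraints reduce the factors but retain the product \cite{SSM}. Iterating on the coarse problems \cite{Tu,KLM} counteracts the growth, at the price of repeated visits to the coarse levels. We know of no published bound that is uniform in $L$ for a BDDC method on such hierarchies that visits each level once and has boundedly many constraints per face.

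We answer both questions affirmatively for quasi-uniform star-shaped cells with non-degenerate faces (Assumptions~\ref{ass:mesh} and \ref{ass:faces}), when the coarsening ratios exceed a fixed threshold. The threshold can always be met by discarding intermediate levels. Theorem~\ref{th:closure} shows that the condensed forms are consistent and uniformly stable. Theorem~\ref{th:main}, the main result, replaces \eqref{eq:product} by a constant, with at most $d+1$ constraints per face and without elliptic regularity. It covers two ways of restoring continuity between agglomerates. The first follows the usual average by local iterations whose number depends only on the coarsening ratio. The second needs a colouring (Assumption~\ref{ass:colour}) and costs one solve per agglomerate, however large the ratio. Theorem~\ref{th:lower} shows that the normal derivatives are essential: with face averages or polynomial moments in their place, exponential growth occurs on a hierarchy that meets all the geometric assumptions.

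The analysis has two ingredients. The first is that the normal moments pass the patch test on to every condensed level. As a result, restoring continuity costs energy only in proportion to an \emph{excess}, which measures the distance to smooth functions. The second is that each refinement step contracts the excess, because constrained energy minimisers cannot concentrate their energy near the coarse skeleton. The losses that are multiplied in \eqref{eq:product} can then be summed instead.

Several ideas come from earlier work. Normal moments on curved faces appear in \cite{BLS}, and nested flux spaces on agglomerates that contain the constant fields in \cite{LV}. The role of iterated prolongations for nonconforming methods is emphasised in \cite{Oswald}. Constrained energy minimisers underlie \cite{MP,Owhadi}. Our sweep is a multicolour Dirichlet--Neumann step \cite{TW}, and the condition on the colouring is modelled on quasi-monotonicity \cite{DSW}.

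\sect{sec:setting} introduces the meshes, the face spaces and the condensed forms, which are analysed in \sect{sec:forms}. \sect{sec:method} defines the preconditioner, and \sect{sec:framework} reduces its analysis to two hypotheses. These are verified in \sect{sec:stability} and \sect{sec:smoothing} and combined in \sect{sec:main}. \sect{sec:lower} contains the lower bound.

\section{Setting}\label{sec:setting}

The constants hidden in $\lesssim$ and $\simeq$ depend only on $d$, on the degree $k$ and on the parameter $\varrho$ of the assumptions. We write $\|\cdot\|_D$ for the $L^2(D)$ norm, omitting $D$ when it is $\R^d$, and $\av{g}{D}$ for the mean of $g$ over $D$. Balls are open, and $\sigma B$ is the concentric dilate of $B$. The factor $\sigma\lesssim1$ may grow from line to line.

\subsection{Model problem and mesh hierarchy}

We consider the Poisson problem with homogeneous Dirichlet conditions on a bounded Lipschitz polytope $\Omega\subset\R^d$, $d\in\{2,3\}$. Let $\T_0,\dots,\T_L$ be polytopal meshes of $\Omega$, each cell of $\T_{\ell-1}$ being an agglomerate of cells of $\T_\ell$. Let $h_\ell$ be the largest diameter in $\T_\ell$, and let $\Lambda_\ell\doteq h_{\ell-1}/h_\ell$ be the coarsening ratio. Once $\ell$ is fixed we write $h$, $H$, $\Lambda$ for $h_\ell$, $h_{\ell-1}$, $\Lambda_\ell$, and $t$, $T$ for cells of $\T_\ell$, $\T_{\ell-1}$.

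The faces $F\in\F_\ell$ are the sets $\overline t\cap\overline{t'}$ and $\overline t\cap\partial\Omega$ of positive $(d-1)$-measure. Boundary faces may be subdivided, as long as every coarse face remains a union of fine faces. The unit normal $n_F$ points out of one fixed cell adjacent to $F$.

\begin{assumption}[Mesh hierarchy]\label{ass:mesh}
Every $t\in\T_\ell$, $0\le\ell\le L$, is star-shaped with respect to a ball of radius $\varrho h_\ell$ and has at most $1/\varrho$ faces. Moreover $|B(x,r)\setminus\Omega|\ge\varrho r^d$ for $x\notin\Omega$ and $0<r\le h_0$.
\end{assumption}

No upper bound on $\Lambda_\ell$ is imposed. Scaled to unit size, the cells are uniformly Lipschitz. Hence $|\partial t|\simeq h^{d-1}$. For $r\lesssim h$, we have $|t\cap B(x,r)|\gtrsim r^d$ when $x\in\overline t$, and the $r$-neighbourhood of $\partial t$ has measure $\lesssim rh^{d-1}$. The scaled Poincar\'e, Sobolev and trace inequalities hold uniformly on the cells, the last also in $BV$. Finally, every $g\in L^2(t)$ of zero mean is the divergence of some $\tau\in H^1_0(t)^d$ with $\|\nabla\tau\|_t+h^{-1}\|\tau\|_t\lesssim\|g\|_t$ \cite[Lemma III.3.1]{Galdi}.

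\subsection{Face spaces}

Fix degrees $0\le k_0\le\dots\le k_L=k$. The spaces of \cite{BM} are
\begin{equation}\label{eq:face-space}
  M_F\doteq\PP^0(\R^d)|_F+\nabla\PP^{k_\ell+1}(\R^d)|_F\cdot n_F ,\qquad F\in\F_\ell .
\end{equation}
One may take $k_\ell=0$ for all $\ell<L$. A coarse face then carries at most $d+1$ unknowns, and only one if it is planar.

For a union $D$ of cells of $\T_\ell$, let $M_\ell(D)$ be the product of the spaces $M_F$ over all faces of those cells. Let $M_\ell\subset M_\ell(\Omega)$ consist of the functions that vanish on $\partial\Omega$, and let $\pi_\ell$ be the face-wise $L^2$ projection. If a fine face $f$ lies in a coarse face $F$, then $n_f=\pm n_F$ on $f$ with a fixed sign. Therefore
\begin{equation}\label{eq:nested}
  M_F|_f\subset M_f ,\qquad \pi_{\ell-1}\pi_\ell=\pi_{\ell-1}.
\end{equation}
We call $\pi_{\ell-1}\lambda$ the \emph{moments} of a function $\lambda$ of level $\ell$.

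\begin{assumption}[Non-degenerate faces]\label{ass:faces}
For $\ell<L$, $F\in\F_\ell$ and $\mu\in M_F$ there is $b\in H^1(\R^d)$, vanishing on the other faces of $\F_\ell$, such that $\pi_\ell b=\mu$ on $F$ and
\[
  \|\nabla b\|+h_\ell^{d/2-1}\|\mu\|_{L^\infty(F)}\le\varrho^{-1}h_\ell^{-1/2}\|\mu\|_F .
\]
\end{assumption}

For $\mu\in M_{\ell-1}(T)$, let $b_\mu\in H^1(T)$ be the sum of these functions over the faces of $T$. It vanishes on every face on which $\mu$ does, and
\begin{equation}\label{eq:bubble}
  \pi_{\ell-1}b_\mu=\mu,\qquad \|\nabla b_\mu\|_T\lesssim H^{-1/2}\|\mu\|_{\partial T}.
\end{equation}
For $\mu\in M_{\ell-1}$ the pieces join to a function $b_\mu\in H^1_0(\Omega)$. By duality, the $L^\infty$ bound gives
\begin{equation}\label{eq:L1-moments}
  H^{-1/2}\|\pi_{\ell-1}\phi\|_{\partial T}\lesssim H^{-d/2}\|\phi\|_{L^1(\partial T)} .
\end{equation}

\begin{remark}[Scope of Assumption~\ref{ass:faces}]\label{rem:faces}
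Suppose there are boundedly many disjoint balls of radius $\simeq h_\ell$, each meeting the skeleton exactly in an equatorial disc contained in $F$. Suppose also that the maximum of $|\mu|$ over these discs controls $\|\mu\|_{L^\infty(F)}$ for all $\mu\in M_F$. Then the assumption holds. Indeed, if $\chi$ is a sum of bump functions on the balls, then $(\chi\mu,\mu)_F\simeq h_\ell^{d-1}\|\mu\|^2_{L^\infty(F)}\simeq\|\mu\|_F^2$, since $\mu$ is a polynomial on each disc. So $\mu=\pi_\ell(\chi\nu)$ for some $\nu\in M_F$ with $\|\nu\|_F\lesssim\|\mu\|_F$, and we take $b=\chi\nu$ with $\nu$ extended constantly along the normals.

This covers faces made of boundedly many shape-regular planar pieces of size $h_\ell$, the usual setting of BDDC theory. For $k_\ell=0$ it allows any number of pieces, provided the normals of $d+1$ such discs are uniformly affinely independent. The assumption is nevertheless a restriction that \cite{BM} does not make. It excludes tiny coarse faces and long straight staircases of fine faces.
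\end{remark}

\subsection{Discrete norms}

To $\lambda\in M_\ell(D)$ we associate the piecewise constant functions
\[
  \bar\lambda|_t\doteq\av{\lambda}{\partial t},\qquad
  G\lambda|_t\doteq(h|t|)^{-1/2}\|\lambda-\bar\lambda\|_{\partial t},
\]
extended by zero outside $D$. For $c\in\R$ we set $N_c\lambda\doteq|\bar\lambda-c|+h\,G\lambda$, and $N\doteq N_0$. Thus $G\lambda$ plays the role of the modulus of the gradient, and $\|N_c\lambda\|_t\simeq h^{1/2}\|\lambda-c\|_{\partial t}$. The trace and Poincar\'e inequalities give
\begin{equation}\label{eq:interp}
  \|G\pi_\ell w\|_t\lesssim\|\nabla w\|_t,\qquad \|N\pi_\ell w\|_t\lesssim\|w\|_t+h\|\nabla w\|_t\qquad\forall w\in H^1(t).
\end{equation}

\subsection{The HHO discretisation and its condensation}

On the finest level we use the mixed-order scheme of \cite{BM}. For $t\in\T_L$, of diameter $h_t$, and $\lambda\in M_L(t)$, its condensed local form is
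\begin{equation}\label{eq:hho}
  a_t(\lambda,\lambda)\doteq\min_{v\in\PP^{k+1}(t)}\ \|\nabla\mathcal R(v,\lambda)\|_t^2+h_t^{-1}\|\lambda-\pi_Lv\|^2_{\partial t}.
\end{equation}
Here $\mathcal R(v,\lambda)\in\PP^{k+1}(t)$ satisfies $(\nabla\mathcal R(v,\lambda),\nabla w)_t=(\nabla v,\nabla w)_t+(\lambda-v,\nabla w\cdot n)_{\partial t}$ for all $w\in\PP^{k+1}(t)$. We use only its stability and the patch test:
\begin{align}
  a_t(\lambda,\lambda)&\simeq\|G\lambda\|_t^2, \label{eq:stab}\\
  a_t(\pi_\ell p,\lambda)&=(\nabla p\cdot n,\lambda)_{\partial t}\qquad\forall p\in\PP^1(\R^d). \label{eq:patch}
\end{align}
Both hold for $\ell=L$. By \cite[Lemma 3]{BM}, the functional in \eqref{eq:hho} is equivalent to $\|\nabla v\|_t^2+h^{-1}\|\lambda-v\|_{\partial t}^2$, whose minimum is $\simeq\|G\lambda\|_t^2$. Its bilinear form, evaluated at $(p,\pi_Lp)$ and $(v,\lambda)$, equals $(\nabla p\cdot n,\lambda)_{\partial t}$ for every $v$, which gives \eqref{eq:patch}.

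The coarser forms are defined by condensation. With $a_{\ell,D}\doteq\sum_{t\subset D}a_t$ and $a_\ell\doteq a_{\ell,\Omega}$, we set
\begin{equation}\label{eq:condense}
  a_T(\mu,\mu)\doteq\min\{a_{\ell,T}(\lambda,\lambda):\lambda\in M_\ell(T),\ \pi_{\ell-1}\lambda=\mu\},\qquad\mu\in M_{\ell-1}(T).
\end{equation}
The constraint can be met by \eqref{eq:nested}. By induction the kernel of every local form consists of the constants, so the minimiser $\Phi_\ell\mu$ is unique. We write $\en{\cdot}$ for the energy norm on any level, and $\|\cdot\|_{a,D}$ for its restriction to $D$.

\section{Analysis of the condensed forms}\label{sec:forms}

Assumptions~\ref{ass:mesh} and \ref{ass:faces} are in force from here to \sect{sec:main}.

\subsection{Discrete inequalities}

Let $q\doteq2d/(d+2)\in[1,2)$, and let $\Theta_r$ be a standard mollifier supported in $B(0,r)$.

\begin{lemma}[Poincar\'e inequalities]\label{lem:poincare}
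For $v\in M_\ell$ and every ball $B\subset\R^d$ of radius $r\ge h$,
\begin{equation}\label{eq:poincare}
  |D\bar v|(B)\lesssim\|Gv\|_{L^1(2B)},\qquad
  \min_c\|N_cv\|_B\lesssim\|Gv\|_{L^q(3B)}\lesssim r\|Gv\|_{3B}.
\end{equation}
If $B\not\subset\Omega$ and $r\lesssim h_0$, the second bound holds with $c=0$ and with $6B$ in place of $3B$.
\end{lemma}
\begin{proof}
On a face between $t$ and $t'$, the jump of $\bar v$ is at most $|v-\bar v|_t|+|v-\bar v|_{t'}|$, and on a boundary face the second term is absent. Since $\|v-\bar v\|_{L^1(\partial t)}\lesssim\|Gv\|_{L^1(t)}$, the bound on the total variation follows.

Let $z\doteq\Theta_h*\bar v$ and $g(x)\doteq\av{Gv}{B(x,2h)}$. The functions $\bar v$ and $Gv$ take their values at $x$ on a fixed fraction of $B(x,h)$. The $BV$ Poincar\'e inequality on that ball therefore gives $h^{-1}|\bar v-z|+|\nabla z|+Gv\lesssim g$ almost everywhere. By Young's inequality, $\|g\|_{L^q(B)}+h\|g\|_B\lesssim\|Gv\|_{L^q(3B)}$. The Sobolev--Poincar\'e inequality for $z$ on $B$ and H\"older's inequality yield the second bound. For the last claim, apply it on $2B$, on a fixed fraction of which $\bar v=0$.
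\end{proof}

\begin{lemma}[Mollification]\label{lem:mollify}
Let $v\in M_\ell$ and $h\le r\le h_0$. Let $\chi$ be the indicator of $\{\operatorname{dist}(\cdot,\partial\Omega)>2r\}$, and put $z\doteq\mathcal S_rv\doteq\Theta_r*(\chi\bar v)\in C_c^\infty(\Omega)$. For every ball $B$ of radius $r$,
\[
  \|\nabla z\|_B+r\|\nabla^2z\|_B+\|G(v-\pi_\ell z)\|_B+r^{-1}\|N(v-\pi_\ell z)\|_B\lesssim\|Gv\|_{\sigma B}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:poincare} on $6B$, with the best constant $c$ if $6B\subset\Omega$ and with $c=0$ otherwise. In both cases $\|\chi\bar v-c\|_{3B}+\|N_cv\|_{3B}\lesssim r\|Gv\|_{36B}$. By Young's inequality, $r^j\|\nabla^j(z-c)\|_{2B}$ obeys the same bound for $j=0,1,2$. Now use \eqref{eq:interp} for $z-c$ on the cells that meet $B$.
\end{proof}

\begin{lemma}[Traces]\label{lem:trace}
For $\lambda\in M_\ell(T)$,
\begin{align}
  \|\lambda\|_{L^1(\partial T)}&\lesssim\|G\lambda\|_{L^1(T)}+H^{-1}\|\bar\lambda\|_{L^1(T)},\label{eq:trace1}\\
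  \|\lambda\|_{\partial T}^2&\lesssim H^{-1}\|\bar\lambda\|_T^2+\|\bar\lambda\|_T\|G\lambda\|_T+h\|G\lambda\|_T^2.\label{eq:trace2}
\end{align}
\end{lemma}
\begin{proof}
The difference $\lambda-\bar\lambda$ is bounded by the definition of $G$. As in Lemma~\ref{lem:poincare}, $|D\bar\lambda|(T)\lesssim\|G\lambda\|_{L^1(T)}$. Factoring the jumps of $\bar\lambda^2$ and using Cauchy--Schwarz gives $|D\bar\lambda^2|(T)\lesssim\|\bar\lambda\|_T\|G\lambda\|_T$. Apply the $BV$ trace inequality on $T$ to $\bar\lambda$ and to $\bar\lambda^2$.
\end{proof}

\subsection{Stability and consistency}

\begin{theorem}[Condensation preserves the HHO properties]\label{th:closure}
The patch test \eqref{eq:patch} and the upper bound in \eqref{eq:stab} hold on every level. There is $\bar\Lambda\lesssim1$ such that the lower bound in \eqref{eq:stab} also holds on every level whenever $\Lambda_\ell\ge\bar\Lambda$ for $2\le\ell\le L$.
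\end{theorem}
\begin{proof}
\emph{Step 1: the patch test.} Suppose \eqref{eq:patch} holds on level $\ell$, and sum it over $t\subset T$. The interior faces cancel, and $\nabla p\cdot n\in M_{\ell-1}(T)$ by \eqref{eq:face-space}, so
\begin{equation}\label{eq:patch-T}
  a_{\ell,T}(\pi_\ell p,\lambda)=(\nabla p\cdot n,\pi_{\ell-1}\lambda)_{\partial T}\qquad\forall\lambda\in M_\ell(T).
\end{equation}
Thus $\pi_\ell p$ is orthogonal to all functions with zero moments, which means $\Phi_\ell\pi_{\ell-1}p=\pi_\ell p$. Taking $\lambda=\Phi_\ell\mu$ gives \eqref{eq:patch} on level $\ell-1$.

\emph{Step 2: the upper bound.} For $w\in H^1(T)$, by \eqref{eq:nested}, \eqref{eq:condense} and \eqref{eq:interp},
\begin{equation}\label{eq:upper}
  \|\pi_{\ell-1}w\|_{a,T}\le\|\pi_\ell w\|_{a,T}\le\dots\le\|\pi_Lw\|_{a,T}\lesssim\|\nabla w\|_T .
\end{equation}
Take $w=\bar\mu+b_{\mu-\bar\mu}$ and use \eqref{eq:bubble}.

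\emph{Step 3: a Poincar\'e inequality.} For $\tau\in H^1(t)^d$, let $p_t$ be affine with $\nabla p_t=\av{\tau}{t}$. By \eqref{eq:patch} and the trace inequality for $\tau-\nabla p_t$,
\begin{equation}\label{eq:flux}
  \big|(\tau\cdot n,\lambda-\bar\lambda)_{\partial t}-a_t(\pi_\ell p_t,\lambda)\big|\lesssim h\|\nabla\tau\|_t\|G\lambda\|_t .
\end{equation}
Also $\|\pi_\ell p_t\|_{a,t}=\|\nabla p_t\|_t\le\|\tau\|_t$, again by \eqref{eq:patch}. Given $\lambda\in M_\ell(T)$, let $c\doteq\av{\bar\lambda}{T}$. Choose $\tau\in H^1_0(T)^d$ with $\operatorname{div}\tau=\bar\lambda-c$ and $\|\nabla\tau\|_T+H^{-1}\|\tau\|_T\lesssim\|\bar\lambda-c\|_T$. Since $\lambda$ is single-valued, $\|\bar\lambda-c\|_T^2=-\sum_t(\tau\cdot n,\lambda-\bar\lambda)_{\partial t}$. Hence
\begin{equation}\label{eq:necas}
  \|\bar\lambda-c\|_T\lesssim H\|\lambda\|_{a,T}+h\|G\lambda\|_T .
\end{equation}
No lower bound on $a_t$ has been used so far.

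\emph{Step 4: the lower bound.} Suppose $\|G\lambda\|_t^2\le\kappa\,a_t(\lambda,\lambda)$ on level $\ell$, with $\kappa\ge1$. Let $\lambda=\Phi_\ell\mu$ and insert \eqref{eq:necas} in \eqref{eq:trace2} for $\lambda-c$. With $C_1\lesssim1$ independent of $\kappa$,
\[
  \|G\mu\|_T^2\le H^{-1}\|\lambda-c\|_{\partial T}^2\le C_1\big(\kappa^{1/2}+\kappa/\Lambda\big)\,a_T(\mu,\mu).
\]
Choose $\kappa\ge4C_1^2$ valid on level $L$, and set $\bar\Lambda\doteq2C_1$. The same $\kappa$ is then valid on the levels $L-1,\dots,1$, and $2C_1\kappa$ is valid on level $0$.
\end{proof}

\begin{lemma}[Agglomerate bound and consistency]\label{lem:consistency}
For $\lambda\in M_\ell(T)$ with moments $\mu$,
\begin{equation}\label{eq:agglomerate}
  \|G\mu\|_T+H^{-1}\|\bar\lambda-\bar\mu\|_T+H^{-1/2}\|\lambda-\bar\mu\|_{\partial T}\lesssim\|G\lambda\|_T .
\end{equation}
For $z\in H^2(\Omega)$ and $v\in M_\ell$,
\begin{equation}\label{eq:consistency}
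  \big|a_\ell(\pi_\ell z,v)+(\Delta z,\bar v)_\Omega\big|\lesssim h\sum_{t\in\T_\ell}\|\nabla^2z\|_t\|Gv\|_t .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:necas}, the upper bound in \eqref{eq:stab} and \eqref{eq:trace2}, we have $H^{-1}\|\bar\lambda-c\|_T+H^{-1/2}\|\lambda-c\|_{\partial T}\lesssim\|G\lambda\|_T$. Since $\bar\mu=\av{\lambda}{\partial T}$, we may replace $c$ by $\bar\mu$, and \eqref{eq:agglomerate} follows. For \eqref{eq:consistency}, sum \eqref{eq:flux} with $\tau=\nabla z$. The boundary terms add up to $-(\Delta z,\bar v)_\Omega$, and $\|\pi_\ell(z-p_t)\|_{a,t}\lesssim h\|\nabla^2z\|_t$.
\end{proof}

\section{The multilevel method}\label{sec:method}

\subsection{The preconditioner}

Let $\tM_\ell\supset M_\ell$ be the space of families $v=(v_T)_T$, $v_T\in M_\ell(T)$, whose moments agree on the interior coarse faces and vanish on $\partial\Omega$. The form $a_\ell$ and the functions $\bar v$ and $Gv$ extend to it cell by cell. Let $W_\ell\subset\tM_\ell$ be the subspace with zero moments. It is orthogonal to the range of $\Phi_\ell:M_{\ell-1}\to\tM_\ell$, and
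\begin{equation}\label{eq:pythagoras}
  \en{v}^2=\en{\pi_{\ell-1}v}^2+\en{v-\Phi_\ell\pi_{\ell-1}v}^2\qquad\forall v\in\tM_\ell .
\end{equation}

\begin{definition}[Gluing]\label{def:gluing}
A gluing is a linear projection $E_\ell$ of $\tM_\ell$ onto $M_\ell$ that preserves the moments.
\end{definition}

Let $A_\ell:M_\ell\to M_\ell'$ be the operator of $a_\ell$. Let $R_\ell:\tM_\ell'\to W_\ell$ be the Galerkin solver on $W_\ell$, which consists of independent problems on the agglomerates. With primes denoting transposes, the multilevel BDDC preconditioner is
\begin{equation}\label{eq:bddc}
  \BB_0\doteq A_0^{-1},\qquad \BB_\ell\doteq E_\ell\big(R_\ell+\Phi_\ell\BB_{\ell-1}\Phi_\ell'\big)E_\ell' .
\end{equation}
On the Hilbert sum $\mathcal W\doteq M_0\oplus W_1\oplus\dots\oplus W_L$, define $\EE(v_0,w_1,\dots,w_L)\doteq v_L$ by
\begin{equation}\label{eq:recursion}
  v_\ell\doteq E_\ell(\Phi_\ell v_{\ell-1}+w_\ell).
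\end{equation}
Operator norms refer to the energy. The next lemma is the standard abstract estimate; compare \cite{MSD}.

\begin{lemma}[Spectrum]\label{lem:spectrum}
The eigenvalues of $\BB_LA_L$ are at least $1$, and the largest is $\|\EE\|^2$. At most $\sum_{\ell=1}^L(\dim\tM_\ell-\dim M_\ell)$ of them differ from $1$.
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:bddc} gives $\BB_LA_L=\EE\EE^*$. For $v_L\in M_L$, set $v_{\ell-1}\doteq\pi_{\ell-1}v_\ell$ and $w_\ell\doteq v_\ell-\Phi_\ell v_{\ell-1}$. This defines a right inverse $\iota$ of $\EE$, which is an isometry by \eqref{eq:pythagoras}. Hence $\EE\EE^*=1+\EE(1-\iota\iota^*)\EE^*$. The last term is positive semidefinite, of rank at most $\dim\mathcal W-\dim M_L$, and this is the stated sum.
\end{proof}

\subsection{Iterated averaging}

The usual gluing $\Eav$ takes the arithmetic mean of the two values on the interior coarse faces and zero on $\partial\Omega$. It extends the resulting correction into each agglomerate with least energy. The \emph{ideal} gluing $\Eid v$ is the element of $M_\ell$ closest to $v$ in energy among those with the same moments. Thus $\Eid v=\Eav v+y$, where $y\in W_\ell\cap M_\ell$ solves
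\begin{equation}\label{eq:inner}
  a_\ell(y,\phi)=a_\ell(v-\Eav v,\phi)\qquad\forall\phi\in W_\ell\cap M_\ell .
\end{equation}

Fix $\omega_\ell\ge\max\{2,\|\Eav\|^2\}$. As $\Eav$ projects $W_\ell$ onto $W_\ell\cap M_\ell$, the argument of Lemma~\ref{lem:spectrum} shows that \eqref{eq:inner}, preconditioned by $\Eav R_\ell(\Eav)'$, has spectrum in $[1,\omega_\ell]$. Let $y^{(m_\ell)}$ be the $m_\ell$-th Chebyshev iterate for this interval, started from zero. Then $\Eit v\doteq\Eav v+y^{(m_\ell)}$ is a gluing, and it involves no coarser level. Since $\en{y}\le2\sqrt{\omega_\ell}\en{v}$, the Chebyshev estimate gives
\begin{equation}\label{eq:chebyshev}
  \|\Eit-\Eid\|\le4\sqrt{\omega_\ell}\,\exp(-2m_\ell/\sqrt{\omega_\ell}).
\end{equation}

\subsection{The sweep}

Colour the cells of each level $\ell<L$ with $1,\dots,J$, so that cells sharing a face have different colours. Let $U_i$ be the interior of the union of $\R^d\setminus\Omega$ and the closed cells of colour at most $i$.

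\begin{assumption}[Colouring]\label{ass:colour}
We have $J\le1/\varrho$. On every level $\ell<L$, for $0\le i\le J$, $x\in\overline{U_i}$, $0<r\le\varrho h_\ell$ and $w\in BV(\R^d)$,
\[
  \min_c\|w-c\|_{L^1(U_i\cap B(x,r))}\le\varrho^{-1}r\,|Dw|\big(U_i\cap B(x,r/\varrho)\big).
\]
\end{assumption}

This holds when the sets $U_i$ are uniformly Lipschitz at scale $h_\ell$. For polygons with non-degenerate sides and angles it asks that $U_i$ occupy a single sector at each vertex, which is automatic where only three regions meet. For a Cartesian mesh of a box, in either dimension, one may colour a cell by one plus the number of odd entries in its index. The assumption is needed only for the sweep.

Let $\Gamma_T$ be the union of the faces of $T$ that lie on $\partial\Omega$ or are shared with a cell of smaller colour. For $v\in\tM_\ell$, let $v^\Gamma$ denote the values on $\Gamma_T$ seen from outside $T$, taken to be zero on $\partial\Omega$. The \emph{sweep} $\Esw$ runs through the colours in increasing order. To each $v_T$ of the current colour it adds the function of least energy that has zero moments and equals $v^\Gamma-v_T$ on $\Gamma_T$, where $v^\Gamma$ refers to the updated values. The two conditions are compatible because the moments never change, and $\Esw$ is a gluing.

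\section{Convergence framework}\label{sec:framework}

From here to \sect{sec:main} we assume $\Lambda_\ell\ge\bar\Lambda$ for $2\le\ell\le L$, so that \eqref{eq:stab} holds on all levels. The \emph{excess} of $v\in M_\ell$ is
\[
  X_\ell(v)\doteq\inf_{z\in H^2_0(\Omega)}\big(\en{v-\pi_\ell z}+h_\ell\|\nabla^2z\|\big).
\]
It is a seminorm, and $X_\ell(v)\le\en{v}$. For $z\in H^2_0(\Omega)$, let $p_T$ be affine with $\nabla p_T=\av{\nabla z}{T}$. By \eqref{eq:patch-T}, the function $\pi_\ell z-\Phi_\ell\pi_{\ell-1}z$ is, on $T$, the orthogonal projection of $\pi_\ell(z-p_T)$ onto the functions with zero moments. Its energy norm there is $\lesssim H\|\nabla^2z\|_T$. Therefore
\begin{equation}\label{eq:distance}
  \en{\Phi_\ell\mu-\pi_\ell z}\lesssim\en{\mu-\pi_{\ell-1}z}+H\|\nabla^2z\|\qquad\forall\mu\in M_{\ell-1}.
\end{equation}
In particular, every linear operator $K$ on $\tM_\ell$ that vanishes on $M_\ell$ satisfies
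\begin{equation}\label{eq:annihilate}
  \en{K\Phi_\ell\mu}\lesssim\|K\|\,X_{\ell-1}(\mu).
\end{equation}

\begin{theorem}[Abstract bound]\label{th:abstract}
Suppose that
\begin{alignat}{2}
  \|E_\ell\|&\le C_E &&\qquad(1\le\ell\le L),\label{eq:H1}\\
  X_\ell(E_\ell\Phi_\ell\mu)&\le\tfrac12X_{\ell-1}(\mu)&&\qquad(2\le\ell\le L,\ \mu\in M_{\ell-1}),\label{eq:H2}
\end{alignat}
with $C_E\ge1$. Then $\|\EE\|\lesssim C_E^2$.
\end{theorem}
\begin{proof}
Take $(v_0,w_1,\dots,w_L)\in\mathcal W$ of unit norm, define $v_\ell$ by \eqref{eq:recursion}, and put $x_\ell\doteq X_\ell(v_\ell)$. Then $x_0\le1$, $x_1\le C_E$ and $x_\ell\le\frac12x_{\ell-1}+C_E\en{w_\ell}$ for $\ell\ge2$. Hence $\sum_\ell x_\ell^2\lesssim C_E^2$.

The moments of $v_\ell$ are $v_{\ell-1}$. By \eqref{eq:pythagoras} and \eqref{eq:annihilate} with $K=E_\ell-1$,
\[
  \en{v_\ell}^2-\en{v_{\ell-1}}^2=\en{(E_\ell-1)\Phi_\ell v_{\ell-1}+E_\ell w_\ell}^2\lesssim C_E^2\big(x_{\ell-1}^2+\en{w_\ell}^2\big).
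\]
Summing over $\ell$ gives $\en{v_L}^2\lesssim C_E^4$.
\end{proof}

\section{Stability of the gluings}\label{sec:stability}

\subsection{Averaging and the ideal gluing}

\begin{lemma}\label{lem:ideal}
$\|\Eav\|^2\lesssim\Lambda$ and $\|\Eid\|\lesssim1$.
\end{lemma}
\begin{proof}
Let $v\in\tM_\ell$ have moments $\mu$. The two traces of $v$ on a coarse face $F$ have a common mean $c_F$, which is zero on $\partial\Omega$. By \eqref{eq:agglomerate}, $\|v_T-c_F\|_F^2\lesssim H\|Gv\|_T^2$. Extending the averaging correction by zero to the other fine faces therefore costs energy $\lesssim h^{-1}H\en{v}^2$, and the extension of least energy costs no more.

For the second bound, apply Lemma~\ref{lem:mollify} on level $\ell-1$ to obtain $z\doteq\mathcal S_H\mu$. Put $w\doteq z+b_{\mu-\pi_{\ell-1}z}\in H^1_0(\Omega)$. By that lemma and \eqref{eq:bubble}, $\|\nabla w\|\lesssim\|G\mu\|\lesssim\en{v}$. Since $\pi_\ell w\in M_\ell$ has moments $\mu$, we conclude that $\en{\Eid v-v}\le\en{\pi_\ell w-v}\lesssim\en{v}$.
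\end{proof}

\subsection{An extension operator}

The sweep avoids logarithms because it never cuts a trace into faces: the data on $\Gamma_T$ are extended all at once. The construction is of Whitney type, as in \cite{Jones}.

\begin{lemma}[Extension]\label{lem:extension}
Let Assumption~\ref{ass:colour} hold, let $T$ have colour $i$, and put $U\doteq U_{i-1}$. Let $v\in\tM_\ell$ be single-valued between agglomerates of colour less than $i$, and let it vanish on their boundary faces. Let $c\in\R$, let $B$ be a ball of radius $r\in[h,3H]$, and let $D$ be the union of the fine cells of $T$ that meet $B$. Then there is $e\in M_\ell(T)$ that equals $v^\Gamma$ on all faces of these cells lying in $\Gamma_T$ and satisfies
\begin{equation}\label{eq:extension}
  \|Ge\|_D+r^{-1}\|N_ce\|_D\lesssim\|Gv\|_{U\cap\sigma B}+r^{-1}\|\bar v-c\|_{\sigma B}.
\end{equation}
\end{lemma}
\begin{proof}
If there is no such face, take $e=c$. Otherwise $\delta(x)\doteq h+\operatorname{dist}(x,U)\le5r$ on $\overline D$. Define
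\[
  z(x)\doteq\frac{\int_U\Psi(x,y)\,\bar v(y)\,dy}{\int_U\Psi(x,y)\,dy},\qquad\Psi(x,y)\doteq\big(3\delta(x)-|x-y|\big)_+ .
\]
The kernel is $4$-Lipschitz in $x$. Fix $x\in\overline D$, write $\delta=\delta(x)$, and let $x'$ be a nearest point of $\overline U$. Then $\Psi\ge\delta$ on $B(x',\delta)$, so the denominator is $\gtrsim\delta^{d+1}$. Consequently, for every constant $c'$,
\begin{equation}\label{eq:whitney}
  |z(x)-c'|+\delta|\nabla z(x)|\lesssim\delta^{-d}\|\bar v-c'\|_{L^1(U\cap B(x',4\delta))},
\end{equation}
the gradient bound holding almost everywhere.

Let $g\doteq Gv+H^{-1}|\bar v-c|$ on $U\cap\sigma B$, and $g\doteq0$ elsewhere. Its $L^2$ norm is bounded by the right-hand side of \eqref{eq:extension}. By the hypothesis on $v$, the first bound of \eqref{eq:poincare} holds with both balls intersected with $U$. Hence, with $C\lesssim1$ and $\sigma$ large enough,
\begin{equation}\label{eq:weak-poincare}
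  \min_{c'}\|\bar v-c'\|_{L^1(U\cap B(x',4\delta))}\lesssim\delta\|g\|_{L^1(B(x,C\delta))}.
\end{equation}
Indeed, this is Assumption~\ref{ass:colour} if $4\delta\le\varrho H$, and otherwise one takes $c'=c$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. By \eqref{eq:whitney} and \eqref{eq:weak-poincare}, on $D$ we have $|\nabla z|\lesssim\mathcal Mg$ and $|z-c|\lesssim\mathcal M(1_{\sigma B}|\bar v-c|)$. Since $\mathcal M$ is bounded on $L^2$, \eqref{eq:interp} shows that $\pi_\ell z$ satisfies \eqref{eq:extension}.

Define $e$ by replacing $\pi_\ell z$ with $v^\Gamma$ on each face $f\subset\Gamma_T$ of a cell $t\subset D$. Let $t'$ be the fine cell across $f$, or the exterior of $\Omega$. For $x\in f$ we have $\delta=h$, and $t'$ fills a fixed fraction of $B(x,h)$. So \eqref{eq:whitney} and \eqref{eq:weak-poincare} give $|z(x)-\bar v|_{t'}|\lesssim h\inf_t\mathcal Mg$. Therefore
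\[
  h^{-1/2}\|v^\Gamma-\pi_\ell z\|_f\lesssim\|Gv\|_{t'}+\|\mathcal Mg\|_t .
\]
Summing the squares gives $h^{-1}\|N(e-\pi_\ell z)\|_D\lesssim\|g\|$, which proves \eqref{eq:extension} for $e$.
\end{proof}

\subsection{The sweep}

\begin{lemma}\label{lem:sweep}
Under Assumption~\ref{ass:colour}, $\|\Esw\|\lesssim1$.
\end{lemma}
\begin{proof}
Let $v$ be the current function when colour $i$ is reached, and let $\mu$ be its moments. For $T$ of colour $i$, apply Lemma~\ref{lem:extension} with a ball $B\supset T$ of radius $H$, and put $\xi\doteq e-v_T$. The moments of $\xi$ vanish on $\Gamma_T$, so $\xi-\pi_\ell b_{\pi_{\ell-1}\xi}$ is an admissible correction. By \eqref{eq:bubble}, \eqref{eq:trace2} and \eqref{eq:extension}, its energy norm is
\[
  \lesssim\|G\xi\|_T+H^{-1}\|\bar\xi\|_T\lesssim\|Gv\|_{\sigma B}+H^{-1}\|\bar v-c\|_{\sigma B}.
\]
Write $\bar v-c=(\bar v-\bar\mu)+(\bar\mu-c)$, and choose $c$ by Lemma~\ref{lem:poincare} on level $\ell-1$. By \eqref{eq:agglomerate}, the last term is then bounded by $\|Gv\|_{\sigma B}$ with a larger $\sigma$. These balls have bounded overlap, so each of the $J$ stages multiplies the energy by a bounded factor.
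\end{proof}

\section{Contraction of the excess}\label{sec:smoothing}

In this section $E$ is $\Eid$ or, under Assumption~\ref{ass:colour}, $\Esw$. Fix $\mu\in M_{\ell-1}$ and $z\in H^2_0(\Omega)$, and put
\[
  v\doteq E\Phi_\ell\mu,\qquad u\doteq v-\pi_\ell z\in M_\ell,\qquad Y\doteq\en{\mu-\pi_{\ell-1}z}+H\|\nabla^2z\| .
\]
Since $u=E(\Phi_\ell\mu-\pi_\ell z)$, \eqref{eq:distance} and Lemmas~\ref{lem:ideal} and \ref{lem:sweep} give $\|Gu\|\lesssim Y$.

To treat the two gluings together, we call a \emph{block} the set $Q=\Omega$ with $\Gamma_Q=\partial\Omega$ if $E=\Eid$, and any agglomerate $Q=T$ with $\Gamma_Q=\Gamma_T$ if $E=\Esw$. The minimisations that define $\Phi_\ell$ and $E$ imply
\begin{equation}\label{eq:euler}
  a_{\ell,Q}(v,\phi)=0\qquad\text{for all }\phi\in M_\ell(Q)\text{ with zero moments and }\phi|_{\Gamma_Q}=0 .
\end{equation}
With $p_T$ as in \sect{sec:framework}, define
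\[
  y_T\doteq\|Gu\|_T+H\|\nabla^2z\|_T,\qquad\gamma|_T\doteq|\nabla(z-p_T)|+H^{-d/2}y_T,
\]
and $\gamma\doteq0$ outside $\Omega$. By the Sobolev embedding $H^1\subset L^4$,
\begin{equation}\label{eq:data}
  \av{\gamma^4}{T}^{1/4}\lesssim H^{-d/2}y_T,\qquad\sum_Ty_T^2\lesssim Y^2 .
\end{equation}

We multiply a face function $\psi$ by a cut-off $\eta$, with $0\le\eta\le1$ and $|\nabla\eta|\le1/r$, using the value of $\eta$ at one fixed point of each face. Let $\eta_t$ be the value of $\eta$ at a point of $t$, and $\zeta\doteq\eta-\eta_t$. Then $|\zeta|\le h/r$ on $\partial t$, so
\begin{gather}
  \|G(\eta\psi)\|_t\lesssim\|G\psi\|_t+r^{-1}\|N\psi\|_t,\label{eq:leibniz}\\
  a_t(\eta\psi,\eta\psi)-a_t(\psi,\eta^2\psi)=a_t(\zeta\psi,\zeta\psi)-a_t(\psi,\zeta^2\psi)\lesssim r^{-2}\|N\psi\|_t^2.\label{eq:commutator}
\end{gather}

\subsection{A reverse H\"older inequality}

\begin{lemma}\label{lem:reverse}
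For every ball $B\subset\R^d$,
\begin{equation}\label{eq:reverse}
  \av{(Gu)^2}{B}^{1/2}\lesssim\av{(Gu)^q}{\sigma B}^{1/q}+\av{\gamma^2}{\sigma B}^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r$ be the radius of $B$. If $r<h$, every fine cell that meets $B$ fills a fixed fraction of $2B$, and the claim is immediate. If $r>H$, then $\|Gu\|_B\lesssim\|\gamma\|_{2B}$. So let $h\le r\le H$. Fix a block $Q$, and let $D\subset4B$ be the union of its fine cells that meet $3B$.

\emph{Step 1: removing the constraints.} Let $\phi\in M_\ell(Q)$ vanish on $\Gamma_Q$ and on all faces of the cells of $Q$ outside $D$. Put $b\doteq b_{\pi_{\ell-1}\phi}$. Test \eqref{eq:euler} with $\phi-\pi_\ell b$, which by \eqref{eq:patch-T} is orthogonal to $\pi_\ell p_T$ on each $T$. This gives
\[
  a_{\ell,Q}(u,\phi)=\sum_{T\subset Q}\Big[a_{\ell,T}\big(u+\pi_\ell(z-p_T),\pi_\ell b\big)-a_{\ell,T}\big(\pi_\ell(z-p_T),\phi\big)\Big].
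\]
Only the boundedly many $T$ that meet $3B$ contribute, and for these $(r/H)^{d/2}y_T\lesssim\|\gamma\|_{4B}$. By \eqref{eq:bubble}, \eqref{eq:L1-moments} and \eqref{eq:trace1}, the first term in the bracket is, in modulus,
\[
  \lesssim y_TH^{-d/2}\|\phi\|_{L^1(\partial T)}\lesssim(r/H)^{d/2}y_T\big(\|G\phi\|_D+r^{-1}\|N\phi\|_D\big).
\]
The second is $\lesssim\|\gamma\|_D\|G\phi\|_D$ by \eqref{eq:interp}. Thus
\begin{equation}\label{eq:weak}
  |a_{\ell,Q}(u,\phi)|\lesssim\|\gamma\|_{4B}\big(\|G\phi\|_D+r^{-1}\|N\phi\|_D\big).
\end{equation}

\emph{Step 2: a Caccioppoli inequality.} Let $e\in M_\ell(Q)$ agree with $u$ on the faces of cells of $D$ that lie in $\Gamma_Q$, and put $\psi\doteq u-e$. Let $\eta$ equal $1$ on $2B$ and vanish outside $3B$. Then $\phi=\eta^2\psi$ is admissible in \eqref{eq:weak}. By \eqref{eq:stab}, \eqref{eq:commutator}, and \eqref{eq:leibniz} applied to $\eta\psi$,
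\[
  \|G(\eta\psi)\|_D^2\lesssim\big(\|\gamma\|_{4B}+\|Ge\|_D\big)\big(\|G(\eta\psi)\|_D+r^{-1}\|N\psi\|_D\big)+r^{-2}\|N\psi\|_D^2 .
\]
Since $\eta\psi=\psi$ on the cells that meet $B$,
\begin{equation}\label{eq:caccioppoli}
  \|Gu\|_{Q\cap B}\lesssim\|\gamma\|_{4B}+\|Ge\|_D+r^{-1}\|N(u-e)\|_D .
\end{equation}

\emph{Step 3: the choice of $e$.} For $\Eid$, let $e$ be the best constant of Lemma~\ref{lem:poincare} on $4B$ if $4B\subset\Omega$, and zero otherwise. Then \eqref{eq:caccioppoli} becomes
\begin{equation}\label{eq:reverse-unscaled}
  \|Gu\|_B\lesssim r^{-1}\|Gu\|_{L^q(\sigma B)}+\|\gamma\|_{\sigma B},
\end{equation}
which is \eqref{eq:reverse} because $d/q=d/2+1$.

For $\Esw$, take $e$ from Lemma~\ref{lem:extension}, applied to $u$ and $3B$, with $c$ the best constant of Lemma~\ref{lem:poincare} on the dilated ball. Summing \eqref{eq:caccioppoli} over the agglomerates of colour at most $i$ that meet $B$,
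\[
  \|Gu\|_{U_i\cap B}\lesssim\|Gu\|_{U_{i-1}\cap\sigma B}+r^{-1}\|Gu\|_{L^q(\sigma B)}+\|\gamma\|_{\sigma B}.
\]
This also holds for $r>H$, so it can be iterated over the colours. As $Gu=0$ on $U_0$ and $U_J=\R^d$, we obtain \eqref{eq:reverse-unscaled} again.
\end{proof}

\subsection{Energy near the coarse skeleton}

Let $\Sigma_r$ be the open $r$-neighbourhood of the union of all coarse faces, including those on $\partial\Omega$.

\begin{lemma}\label{lem:layer}
There is $s\in(0,1/8]$, depending only on $d$, $k$ and $\varrho$, such that $\|Gu\|_{\Sigma_r}\lesssim(r/H)^{2s}Y$ for $0<r\lesssim H$.
\end{lemma}
\begin{proof}
Covering $B$ by boundedly many smaller balls reduces $\sigma$ to $2$ in \eqref{eq:reverse}. We use Gehring's lemma in the form of Giaquinta and Modica \cite[Chapter V, Proposition 1.1]{Giaquinta}. It states that such an inequality, valid for all balls with $q<2$ and $\gamma\in L^4$, implies
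\[
  \av{(Gu)^\beta}{B}^{1/\beta}\lesssim\av{(Gu)^2}{2B}^{1/2}+\av{\gamma^\beta}{2B}^{1/\beta}
\]
for some $\beta\in(2,4]$. The exponent and the constant depend only on $d$, $q$ and the constant in \eqref{eq:reverse}.

Take $B\supset T$ of radius $H$. By \eqref{eq:data}, the right-hand side is $\lesssim H^{-d/2}\sum y_{T'}$, the sum running over the agglomerates that meet $2B$. Since $|\Sigma_r\cap T|\lesssim rH^{d-1}$, H\"older's inequality gives $\|Gu\|_{\Sigma_r\cap T}\lesssim(r/H)^{1/2-1/\beta}\sum y_{T'}$. Square, sum over $T$, and set $2s\doteq1/2-1/\beta$.
\end{proof}

\subsection{The contraction}

\begin{theorem}[Contraction]\label{th:contraction}
Let $E$ be $\Eid$ or, under Assumption~\ref{ass:colour}, $\Esw$. Then $X_\ell(E\Phi_\ell\mu)\lesssim\Lambda^{-s}X_{\ell-1}(\mu)$ for all $\mu\in M_{\ell-1}$.
\end{theorem}
\begin{proof}
Let $r\doteq\sqrt{hH}$, so that $h/r=r/H=\Lambda^{-1/2}$. Put
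\[
  z'\doteq\mathcal S_ru,\qquad\psi\doteq u-\pi_\ell z'=v-\pi_\ell(z+z').
\]
By Lemma~\ref{lem:mollify},
\begin{equation}\label{eq:psi}
  r\|\nabla^2(z+z')\|+\|G\psi\|+r^{-1}\|N\psi\|\lesssim Y .
\end{equation}
Hence $X_\ell(v)\lesssim\en{\psi}+\Lambda^{-1/2}Y$. It suffices to prove $\en{\psi}\lesssim\Lambda^{-s}Y$ and to take the infimum over $z$.

\emph{Step 1: $z'$ is almost harmonic.} Let $x\in\Omega\setminus\Sigma_{3r}$ and $\vartheta\doteq\Theta_r(x-\cdot)$. Then $\Delta z'(x)=(\Delta\vartheta,\bar u)_\Omega$. The function $\pi_\ell\vartheta$ vanishes on the coarse faces, so $a_\ell(\pi_\ell\vartheta,u)=-a_\ell(\pi_\ell z,\pi_\ell\vartheta)$ by \eqref{eq:euler}. Apply \eqref{eq:consistency} to both sides, and use $\|\nabla^j\vartheta\|\lesssim r^{-j-d/2}$ and \eqref{eq:interp}. This gives
\[
  |\Delta z'(x)|\lesssim r^{-d/2}\big(hr^{-2}\|Gu\|_{B(x,2r)}+\|\nabla^2z\|_{B(x,2r)}\big).
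\]
Squaring and integrating in $x$, with $hr^{-2}=H^{-1}$,
\begin{equation}\label{eq:harmonic}
  \|\Delta(z+z')\|_{\Omega\setminus\Sigma_{3r}}\lesssim H^{-1}Y .
\end{equation}

\emph{Step 2: away from the skeleton.} Let $\eta$ vanish on $\Sigma_{4r}$ and equal $1$ outside $\Sigma_{5r}$. Then $\eta\psi$ vanishes on all faces of the cells that meet $\Sigma_{3r}$. By \eqref{eq:euler}, $a_\ell(\psi,\eta\psi)=-a_\ell(\pi_\ell(z+z'),\eta\psi)$. Now \eqref{eq:consistency}, \eqref{eq:leibniz}, \eqref{eq:psi} and \eqref{eq:harmonic} give
\[
  |a_\ell(\psi,\eta\psi)|\lesssim H^{-1}Y\|N\psi\|+h\|\nabla^2(z+z')\|\,\|G(\eta\psi)\|\lesssim\Lambda^{-1/2}Y^2 .
\]

\emph{Step 3: near the skeleton.} Only cells contained in $\Sigma_{6r}$ contribute to $a_\ell(\psi,(1-\eta)\psi)$. By \eqref{eq:leibniz}, the local bounds of Lemma~\ref{lem:mollify} and Lemma~\ref{lem:layer},
\[
  |a_\ell(\psi,(1-\eta)\psi)|\lesssim\|G\psi\|^2_{\Sigma_{6r}}+r^{-2}\|N\psi\|^2_{\Sigma_{6r}}\lesssim\|Gu\|^2_{\Sigma_{\sigma r}}\lesssim\Lambda^{-2s}Y^2 .
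\]
Adding the last two estimates gives $\en{\psi}^2\lesssim\Lambda^{-2s}Y^2$.
\end{proof}

\section{Convergence}\label{sec:main}

\begin{theorem}[Uniform condition number]\label{th:main}
Let Assumptions~\ref{ass:mesh} and \ref{ass:faces} hold. There are $\Lambda_*$, $m_*$ and $C$, depending only on $d$, $k$ and $\varrho$, with the following property. Suppose $\Lambda_\ell\ge\Lambda_*$ for $2\le\ell\le L$, and that the gluings are either
\begin{enumerate}
  \item the iterated averages $\Eit$, with $m_\ell\ge m_*\sqrt{\omega_\ell}\,(1+\log\omega_\ell)$, or
  \item the sweeps $\Esw$, for colourings that satisfy Assumption~\ref{ass:colour}.
\end{enumerate}
Then the spectrum of $\BB_LA_L$ lies in $[1,C]$. In the first case one may take $\omega_\ell\simeq\Lambda_\ell$.
\end{theorem}
\begin{proof}
Take $\Lambda_*\ge\max\{2,\bar\Lambda\}$. For the sweep, \eqref{eq:H1} is Lemma~\ref{lem:sweep}, and \eqref{eq:H2} follows from Theorem~\ref{th:contraction} once $\Lambda_*$ is large.

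For the iterated average with $m_*\ge1$, \eqref{eq:chebyshev} gives $\|\Eit-\Eid\|\le4e^{-2m_*}$. Lemma~\ref{lem:ideal} then yields \eqref{eq:H1}, as well as the claim on $\omega_\ell$. By Theorem~\ref{th:contraction} and \eqref{eq:annihilate} with $K=\Eit-\Eid$,
\[
  X_\ell(\Eit\Phi_\ell\mu)\le X_\ell(\Eid\Phi_\ell\mu)+\en{K\Phi_\ell\mu}\lesssim\big(\Lambda_\ell^{-s}+e^{-2m_*}\big)X_{\ell-1}(\mu).
\]
This gives \eqref{eq:H2} for large $\Lambda_*$ and $m_*$. In both cases Theorem~\ref{th:abstract} and Lemma~\ref{lem:spectrum} conclude the proof.
\end{proof}

For $L=1$ there is no condition on the ratio. The sweep then gives a two-level method with a fixed number of local solves and without the factor $(1+\log(H/h))^2$.

\begin{remark}[The threshold and the cost]
The three assumptions concern one level at a time, so they persist when intermediate levels are discarded. Any admissible hierarchy can thus be thinned, starting from the finest level, until $\Lambda_\ell\ge\Lambda_*$ for $\ell\ge2$. If the original ratios are bounded, as in \cite{BM}, so are the new ones. All local problems then have bounded size, the numbers $m_\ell$ can be taken bounded, and the number of cells decreases geometrically. Apart from the solve on $\T_0$, computing the condensed forms and applying $\BB_L$ take $O(\#\T_L)$ operations.
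\end{remark}

\section{Necessity of the normal moments}\label{sec:lower}

The construction \eqref{eq:condense}, \eqref{eq:bddc} and Lemma~\ref{lem:spectrum} require only nested face spaces that contain the constants. We now replace \eqref{eq:face-space} on the levels $\ell<L$ by
\begin{equation}\label{eq:plain}
  M_F=\PP^j(\R^d)|_F,\qquad\text{with a fixed }j\in\{0,\dots,k\}.
\end{equation}
For $j=0$ these are the customary face averages. They differ from the spaces \eqref{eq:face-space} of degree $j$ only on non-planar faces.

Let $\Omega=(0,1)^2$, and let $\rho$ be a multiple of $4$. Divide $\Omega$ into square tiles of side $\rho^{-\ell}$. For $\ell=L$ the tiles are the cells. For $\ell<L$, cut each tile into five cells: the concentric square of half the side, and the four L-shaped remainders of the quadrants. Boundary faces are subdivided into straight sides. The meshes are nested, and $\Lambda_\ell\ge\rho/2$. Each central square has four faces, each bent around one of its corners.

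Assumption~\ref{ass:mesh} holds, and so does Assumption~\ref{ass:faces} by Remark~\ref{rem:faces}. Give colour $1$ to the south-west cell of each tile, $2$ to the south-east and north-west cells, $3$ to the north-east cell and $4$ to the central square. Every $U_i$ then occupies a single sector at each vertex, so Assumption~\ref{ass:colour} holds too. The parameter $\varrho$ is independent of $\rho$ and $L$. With the spaces \eqref{eq:face-space}, Theorem~\ref{th:main} therefore applies for all $\rho\ge2\Lambda_*$.

\begin{theorem}[Exponential growth]\label{th:lower}
On this hierarchy, use the spaces \eqref{eq:plain} for $\ell<L$. There are $\theta\in(0,1)$, $c>0$ and $\rho_0$, depending only on $k$, such that for all $\rho\ge\rho_0$, all $L\ge1$ and all gluings in the sense of Definition~\ref{def:gluing},
\[
  \lambda_{\min}(\BB_LA_L)=1,\qquad\lambda_{\max}(\BB_LA_L)\ge c\,\theta^{-L}.
\]
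\end{theorem}
\begin{proof}
For a cell $t$ of level $\ell<L$, let
\[
  \alpha_t(\mu)\doteq\min\{\|\nabla w\|_t^2:w\in H^1(t),\ \pi_\ell w=\mu\}.
\]

\emph{Step 1: a central square loses energy.} Let $t$ be a central square and let $p$ be affine. If $\alpha_t(\pi_\ell p)=\|\nabla p\|_t^2$, then $p$ is the minimiser, and the Euler--Lagrange equation gives $\nabla p\cdot n\in M_\ell(t)$. By \eqref{eq:plain}, $\nabla p\cdot n$ is then continuous at the four corners, which forces $\nabla p=0$. By compactness and scaling, there is $\epsilon\in(0,1)$, depending only on $k$, with $\alpha_t(\pi_\ell p)^{1/2}\le(1-\epsilon)\|\nabla p\|_t$ for all affine $p$. Hence
\begin{equation}\label{eq:loss}
  \alpha_t(\pi_\ell w)^{1/2}\le(1-\epsilon)\|\nabla w\|_t+\|\nabla w-\av{\nabla w}{t}\|_t\qquad\forall w\in H^1(t).
\end{equation}

\emph{Step 2: the losses multiply.} Let $1\le\ell<L$, scale $T\in\T_{\ell-1}$ to unit size, and let $w$ be the minimiser for $\alpha_T(\mu)$. There are two shapes of $T$, and for each of them $w$ ranges over a finite-dimensional space that is independent of $\rho$ and $\ell$. As $\rho\to\infty$, the indicator of the central squares in $T$ converges weakly-$*$ to $1/4$, and $\sum_{t\subset T}\|\nabla w-\av{\nabla w}{t}\|_t^2\to0$. Use \eqref{eq:loss} on the central squares and $\alpha_t(\pi_\ell w)\le\|\nabla w\|_t^2$ on the other cells. Uniformly in $w$, and for $\rho\ge\rho_0$,
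\[
  \sum_{t\subset T}\alpha_t(\pi_\ell w)\le\big(1-\epsilon/4+o(1)\big)\|\nabla w\|_T^2\le\theta\,\alpha_T(\mu),\qquad\theta\doteq1-\epsilon/8 .
\]
Testing \eqref{eq:condense} with $\pi_\ell w$ shows that $a_t\le C\alpha_t$ on level $\ell$ implies $a_T\le C\theta\alpha_T$ on level $\ell-1$. On level $L-1$ we have $a_t\lesssim\alpha_t$ by \eqref{eq:upper}. Therefore $a_T\lesssim\theta^{L-1}\alpha_T$ on level $0$.

\emph{Step 3: the extreme eigenvalues.} Let $\mu\in M_0$ equal $1$ on all interior faces, so that $\en{\mu}^2\lesssim\theta^{L-1}$. Put $v\doteq\EE(\mu,0,\dots,0)$, which satisfies $\pi_0v=\mu$. On an L-shaped cell $T\in\T_0$, the function $v$ has mean $0$ on the boundary faces and mean $1$ on the others. Thus $\|v-\av{v}{\partial T}\|_{\partial T}\gtrsim1$. This quantity does not involve the coarse face spaces, so \eqref{eq:agglomerate}, for the two-level hierarchy formed by $\T_0$ and $\T_L$, gives $\en{v}\gtrsim1$. By Lemma~\ref{lem:spectrum}, $\lambda_{\max}\ge\en{v}^2/\en{\mu}^2\gtrsim\theta^{-L}$.

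Finally, $\dim\tM_\ell-\dim M_\ell$ is at most the number of unknowns of level $\ell$ on the faces of level $\ell-1$, which is $\lesssim\rho^{2\ell-1}$. For large $\rho$ the sum of these numbers is smaller than $\dim M_L\simeq\rho^{2L}$. Lemma~\ref{lem:spectrum} then gives $\lambda_{\min}=1$.
\end{proof}

\section{Conclusion}

The face spaces of \cite{BM} allow static condensation to be continued through a whole agglomeration hierarchy. For quasi-uniform star-shaped cells, non-degenerate faces and sufficiently large coarsening ratios, every condensed level is stable and passes the patch test. With either of two gluings, the second under a colouring condition, the resulting multilevel BDDC method has a uniformly bounded condition number. Without the normal moments, each level can lose a fixed fraction of its energy, and no moment-preserving gluing repairs the loss.

The thresholds $\Lambda_*$ and $m_*$ are not explicit, and we have not estimated them numerically. We also leave open whether the plain average $\Eav$ gives a level-independent bound on general polytopal hierarchies, and whether Assumption~\ref{ass:faces} can be removed.

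\end{document}
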